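\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\OP}{O_{\mathrm P}}
\newcommand{\head}[1]{\medskip{\em #1}.}
\newcommand{\stmt}[2]{\smallskip\noindent{\bf #1.} {\em #2}\smallskip}
\newcommand{\done}{\hfill$\square$\smallskip}

\begin{document}
\title{Spectral correlations: oscillatory contributions for individual quantum graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a corrected form of the Andreev--Altshuler relation for individual
chaotic systems. The systems are directed regular quantum graphs of large fixed
degree, whose connections and vertex scattering matrices are drawn uniformly at
random and then frozen. Only the energy is averaged, and time is counted in
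bonds. As the number $N$ of bonds grows, we obtain the unnormalised form factor
up to any fixed multiple of the Heisenberg time, with errors whose sum tends to
zero in probability. This is an accuracy $o(N^{-2})$ in the correlation function.
The oscillatory contribution is given by the classical spectral determinant and
an Euler product of Bogomolny--Keating type, which cannot be omitted. We also
compute the delta function at the Heisenberg time predicted by Mehlig and
Wilkinson, asymptotically for every degree $d\ge2$ and exactly for every graph
with $d=2$.
\end{abstract}
\maketitle

The levels of a classically chaotic system are expected to follow random matrix
theory at small separations \cite{bgs}, and to reflect the short periodic orbits
at large separations \cite{berry}. Andreev and Altshuler (AA) \cite{aa} found a
link between these regimes. Without time reversal symmetry, their relation
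expresses the smooth and the oscillatory parts of the two-point function through
one determinant:
\begin{equation}\label{eq:aa}
R^{\rm av}(\epsilon)\simeq-\frac{\Delta^2}{4\pi^2}\,\partial_\epsilon^2\log D(\epsilon),
\qquad
R^{\rm osc}(\epsilon)\simeq\frac{\cos(2\pi\epsilon/\Delta)}{2\pi^2}\,D(\epsilon),
\end{equation}
where $\Delta$ is the mean spacing. Thus the short orbits should be visible a
second time in the form factor, near the Heisenberg time $t_{\rm H}$. For a single
chaotic system, Agam, Altshuler and Andreev \cite{aaa} expressed $D$ through the
Perron--Frobenius operator. Bogomolny and Keating \cite{bk} obtained a periodic
orbit formula which treats repeated orbits differently. Its version for the
Riemann zeros also follows from the ratios conjecture \cite{cfz}.

Mehlig and Wilkinson \cite{mw} explained (\ref{eq:aa}) using Dyson's idea
\cite{dyson} that only the long wavelength fluctuations of a spectrum are
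non-universal. They drew two conclusions for chaotic systems. The form factor
should contain a delta function at $t_{\rm H}$, of weight proportional to
$(t_0/t_{\rm H})^2$ in the unitary class, where $t_0$ is the shortest period.
Also, (\ref{eq:aa}) may need correction, because a few short orbits do not
produce Gaussian fluctuations.

These arguments are heuristic, as are the later derivations of oscillatory terms
by resummation \cite{heusler} and, for quantum graphs \cite{ks,tanner,review}, by
supersymmetry \cite{ga}. Rigorous work has established the smooth non-universal
term for band matrices \cite{ek} and mesoscopic statistics for ensembles of
quantum graphs \cite{mo}. Bulk universality has recently been proved for
adjacency matrices of random regular graphs of fixed degree \cite{rrg}. Such
results do not reach the non-universal oscillations. For a system with $N$
states these change the form factor near $t_{\rm H}$ by a fraction $1/N$, during
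a bounded number of time steps.

Here we prove the oscillatory formula, and both conclusions of \cite{mw}, for
typical individual directed quantum graphs of large fixed degree. After stating
the results we give an exact relation between the two contributions, valid for
any unitary dynamics. It is useful when the averages of large characters are
small. We prove that they are, by combining a positivity property with an upper
bound on moments of the secular determinant. The remaining characters are then
computed from periodic orbits. The delta function is treated last.

\head{Quantum graphs}
Fix $d\ge2$. Take $n$ vertices, each with $d$ incoming and $d$ outgoing bonds,
and put $N=nd$. Loops and multiple bonds are allowed. Vertex $v$ scatters by a
matrix $\sigma_v\in U(d)$, and a permutation matrix $P$ connects outputs to
inputs. The bond lengths are arbitrary rationally independent positive numbers,
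forming a diagonal matrix $L$ with trace $\mathcal L$. Put
\[
\sigma=\sigma_1\oplus\dots\oplus\sigma_n,\qquad S=P\sigma,\qquad
U={\rm e}^{{\rm i}EL}S,\qquad p_t=\tr U^t .
\]
The levels of $-{\rm i}\,{\rm d}/{\rm d}x$ on the graph are the zeros of
$\det(1-U)$. Brackets $\langle\cdot\rangle$ denote the average over $E$. By
Kronecker's theorem this equals the average over $U=\Omega S$, where $\Omega$ is
diagonal with independent uniform phases. The form factor is
\[
K(t)=\langle|p_t|^2\rangle,\qquad t=1,2,\dots
\]
Time counts bonds traversed, so $t_{\rm H}=N$. The circular unitary ensemble
(CUE) has $K(t)=\min(t,N)$.

We draw $P$ uniformly and the $\sigma_v$ from Haar measure, all independently.
This only defines what a typical graph is: $K(t)$ is not averaged over $S$. The
symbol $\E$ denotes expectation over everything. We write $X=\OP(\varepsilon)$
if $\lim_{A\to\infty}\limsup_{n\to\infty}{\rm Prob}(|X|>A\varepsilon)=0$, an
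undefined $X$ counting as infinite.

The classical dynamics is the Markov chain $M_{ab}=|S_{ab}|^2$. A {\em cycle}
$\gamma$ is a periodic orbit which visits no vertex twice. Let $n_\gamma$ be its
number of bonds and $m_\gamma$ the product of the entries of $M$ along it. Define
\begin{equation}\label{eq:ZE}
Z(z)=\frac{\det(1-zM)}{1-z},\qquad
\mathcal E(z)=\prod_\gamma\left[1-\frac{m_\gamma^2(1-z^{n_\gamma})^2}{(1-m_\gamma)^2}\right].
\end{equation}
The smooth and oscillatory corrections are defined by
\begin{align}
K^{\rm av}(t)&=t\,(\tr M^t-1)-\sum_\gamma\ \sum_{j\ge2:\,jn_\gamma=t}(j-1)\,n_\gamma^2m_\gamma^j ,
\label{eq:av}\\
\sum_{u\in\mathbb Z}K^{\rm osc}(u)z^u&=\frac1{|1-z|^2}
\left[\frac{Z(1)^2}{|Z(z)|^2}\,\mathcal E(z)-1\right],\qquad|z|=1 .
\label{eq:osc}
\end{align}

\stmt{Theorem 1}{For every integer $R\ge1$ there is $d_0$ such that, for fixed
$d\ge d_0$ and $\tau>1$,
\begin{equation}\label{eq:main}
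\sum_{1\le t\le\tau N}\bigl|K(t)-\min(t,N)-K^{\rm av}(t)-K^{\rm osc}(N-t)\bigr|
=\OP\bigl((\log N)^{-R}\bigr).
\end{equation}
Moreover $\sum_t t^R|K^{\rm av}(t)|$, $\sum_u(1+|u|)^R|K^{\rm osc}(u)|$ and
$\max_{|z|=1}|Z(z)|^{\pm1}$ are $\OP(1)$.}

This determines the correlation function
$N^{-2}\sum_{0<|t|\le\tau N}K(|t|)z^t$ to $o(N^{-2})$, uniformly in
$z=\exp(2\pi{\rm i}\epsilon/N\Delta)$. Together with the oscillatory term of the
CUE, Eq.~(\ref{eq:osc}) gives
\begin{equation}\label{eq:Rosc}
R^{\rm osc}=\frac{2Z(1)^2}{N^2|\det(1-zM)|^2}\,\re\bigl[z^{-N}\mathcal E(z)\bigr].
\end{equation}
Dropping $\mathcal E$ and the double sum in (\ref{eq:av}) gives
(\ref{eq:aa}), with $D=|2\pi Z(1)/N\det(1-zM)|^2$. The product $\mathcal E$ has
the form of the arithmetic factor for the Riemann zeros \cite{bk,cfz}, with
$m_\gamma$ in place of the reciprocal of a prime.

This product is needed. A pure cosine, as in (\ref{eq:aa}), would make
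$K^{\rm osc}$ even. Expanding the imaginary part of (\ref{eq:osc}) at $z=1$ gives
instead
\begin{equation}\label{eq:skew}
\sum_u u\,K^{\rm osc}(u)=\sum_\gamma\frac{n_\gamma^3m_\gamma^2}{(1-m_\gamma)^2}.
\end{equation}
This does not tend to zero in probability, because the graph has a loop with
probability tending to $1-{\rm e}^{-d}$.

Next let $E_1\le E_2\le\dots$ be the positive levels, whose mean spacing is
$\Delta=2\pi/\mathcal L$. The delta function at the Heisenberg time has weight
$|\mathcal B|^2$, where
\[
\mathcal B=\lim_{m\to\infty}\frac1m\sum_{j=1}^m{\rm e}^{-2\pi{\rm i}E_j/\Delta}.
\]

\stmt{Theorem 2}{For each fixed $d\ge2$ there is $c>0$ such that
\begin{equation}\label{eq:bragg}
\mathcal B=\frac{(-1)^{N-1}\det S}{N}\,\bigl[Z(1)+\OP(N^{-c})\bigr].
\end{equation}
For $d=2$ the error is zero, for every $P$ and every choice of the $\sigma_v$.}

For large $d$, Theorem 1 shows that the weight is of exact order $N^{-2}$, as
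predicted in \cite{mw}. Our last result gives a form of Dyson's picture for
correlations of any fixed order. Put $t_*=\lfloor\log N/(4\log d)\rfloor$, and
let ${\rm d}U$ and $\|\cdot\|_{L^2}$ refer to the CUE.

\stmt{Theorem 3}{For integers $s,R\ge1$ there is $d_0$ such that the following
holds for fixed $d\ge d_0$ and $\tau>1$. There is a polynomial $\Psi$ in
$p_{\pm1},\dots,p_{\pm t_*}$ with
\[
\sup_{\|f\|_{L^2}=1}\Bigl|\langle f\rangle-\int f\,\Psi\,{\rm d}U\Bigr|
=\OP\bigl((\log N)^{-R}\bigr),
\]
where $f$ runs over linear combinations of products of at most $s$ traces $p_t$,
$|t|\le\tau N$. With probability tending to one, the coefficients of $\Psi$ are
determined by the pairs $(n_\gamma,m_\gamma)$ with $n_\gamma\le t_*$.}

Sawin \cite{sawin} has studied this type of description for $L$-functions over
function fields. There the small representations give the Euler product, and
cancellation in the large ones is a hypothesis. Our main task is to prove the
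corresponding cancellation for graphs.

\head{The relation between the two contributions}
For an integer vector $\rho=(\rho_1\ge\dots\ge\rho_N)$, the character of $U(N)$
is $\chi_\rho=\det[u_a^{\rho_b+N-b}]/\det[u_a^{N-b}]$, where the $u_a$ are the
eigenvalues. We write $\rho=[\lambda;\mu]$ if the positive and negative entries
form the partitions $\lambda$ and $\mu$, and put $|\rho|=|\lambda|$. Our
variables are
\[
a_\rho=\langle\chi_\rho(U)\rangle ,
\]
which vanish unless $\sum\rho_b=0$. We use standard facts on Schur functions
$s_\lambda$ \cite{mac}, in the manner of \cite{bg}, and the rule \cite{koike}
\begin{equation}\label{eq:koike}
s_\nu\,\overline{s_\kappa}=\sum_{\zeta,\lambda,\mu}
c^\nu_{\zeta\lambda}\,c^\kappa_{\zeta\mu}\,\chi_{[\lambda;\mu]}
\qquad\text{if }\ell(\nu)+\ell(\kappa)\le N .
\end{equation}
Here $\ell$ counts parts and the $c$'s are Littlewood--Richardson coefficients.

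Write $(i|l)$ for the partition $(i+1,1^l)$. Let $\mathcal H$ be the set of
$\rho=[(i|l);(i'|l')]$ with $i+l=i'+l'$ and $l+l'\le N-2$.

\stmt{Lemma 1}{For any distribution of unitary matrices and any $t\ge1$,
\begin{equation}\label{eq:twice}
K(t)=\min(t,N)+\sum_{\rho\in\mathcal H}(-1)^{l+l'}a_\rho
\bigl[\delta_{t,|\rho|}-\delta_{t,N+i'-l}\bigr].
\end{equation}
Only terms with $|\rho|\le t$ contribute.}

{\em Proof.} Multiply $\det[u_a^{N-b}]$ by $p_t\overline{p_t}$. This raises one
of the exponents $0,\dots,N-1$ by $t$ and lowers one by $t$, in all possible
ways. Choosing the same column twice contributes $N$. Exchanging two exponents
contributes $-\max(N-t,0)$. Every other nonzero term has new exponents $N+i$ and
$-1-i'$ with $i,i'\ge0$, and two holes $N-1-l>l'$. These are the exponents of
$[(i|l);(i'|l')]$.

If the upper hole was left by the raised exponent, then $t=i+l+1=i'+l'+1$ and
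the sign is $(-1)^{l+l'}$. Otherwise $t=N+i-l'=N+i'-l$ and the sign is opposite.
Finally, $|\rho|=i'+l'+1<N+i'-l$. \done

Each coefficient therefore appears twice in the form factor. If $|\rho|$ is
small, it appears once at a short time and once near $t_{\rm H}$. It remains to
suppress the large $\rho$. Let $\mathcal R_s$ consist of the $\rho$ with sum zero
for which $|\rho_b|>s$ for at most $s$ indices $b$. Note that
$\mathcal H\subset\mathcal R_2$.

\stmt{Proposition}{For integers $s,R\ge1$ there is $d_0$ such that, for fixed
$d\ge d_0$ and $\tau>1$,
\begin{equation}\label{eq:decay}
\E\sum_{\rho\in\mathcal R_s,\ |\rho|\le\tau N}(1+|\rho|)^{2R}\,|a_\rho|^2=O(1).
\end{equation}}

The next three lemmas prove this. Constants $c$, $C$ and $O(\cdot)$ may depend
on the fixed parameters, including $d$ and $\tau$. A constant $C_r$ depends only
on $r$.

\head{Positivity}
For an integer $r\ge1$ and a matrix with $\|A\|<1$, put
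\[
X(A)=\left|\frac{\det(1+A)}{\det(1-A)}\right|^{2r}.
\]
By the Cauchy identities, $X(A)$ is an absolutely convergent combination of the
$s_\nu(A)\overline{s_\kappa(A)}$ with nonnegative coefficients. Hence, for
$0<z<1$,
\[
X(zU)=\sum_\rho w_\rho\,\chi_\rho(U),\qquad w_\rho\ge0,
\]
and conjugate characters have equal coefficients. Let $U=\Omega S$ and
$U'=\Omega'S$ be two copies with the same graph and independent phases.

\stmt{Lemma 2}{Let $0<g_v<1$ with $\prod_vg_v\ge z^{2n}$, and let
$\Gamma=\bigoplus_v\sqrt{g_v}\,1_d$. Then
\begin{equation}\label{eq:pos}
\sum_\rho w_\rho^2\,\E|a_\rho|^2\le\E\,X(zU)X(zU')\le\E\,X(U\Gamma)X(U'\Gamma).
\end{equation}}

{\em Proof.} The pairs $(\Omega P,\Omega'P)$ and $(\sigma,\sigma)$ are
independent, and each is Haar distributed on a compact subgroup of
$U(N)\times U(N)$. In any unitary representation $\pi$ their averages are
orthogonal projections $\Pi_1$ and $\Pi_2$. So
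$\E\tr\pi(U,U')=\tr\Pi_1\Pi_2\ge0$. All terms in the character expansion of the
middle expression are thus nonnegative. Keeping only
$\E\,\chi_\rho(U)\overline{\chi_\rho(U')}=\E|a_\rho|^2$ gives the first
inequality.

The right side is a nonnegative combination of the numbers
$\tr[\Pi_1\Pi_2\,\pi(\Gamma,\Gamma)]$, where $\pi$ runs over tensor products of
polynomial representations and their complex conjugates. The matrix
$\pi(\Gamma,\Gamma)$ is a sum of monomials in the $\sqrt{g_v}$ times orthogonal
projections. These projections commute with $\Pi_2$, because $\Gamma$ commutes
with $\sigma$. The right side is therefore a power series in the $\sqrt{g_v}$
with nonnegative coefficients. It is symmetric, since vertices can be
relabelled. By the inequality of arithmetic and geometric means it does not
increase when all $g_v$ are replaced by their geometric mean, which is at least
$z^2$. \done

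The second inequality lets us move the damping onto a few vertices. We shall
put it where $X$ is hardest to control.

\head{Moments of the secular determinant}
For the CUE, the mean of $X({\rm e}^{-1/T}U)$ is of order $T^{2r^2}$ when
$T\le N$. We need this exponent only up to an error which does not grow with $r$.

\stmt{Lemma 3}{For each $r$ there is $d_0$ such that, for $d\ge d_0$,
$1\le T\le\tau N$ and $z={\rm e}^{-1/T}$,
\[
\E\,X(zU)X(zU')\le C\,T^{4r^2+1}.
\]}

{\em Proof.} Take $J=2n/\pi T$ and $g_j=j^2/(j^2+J^2)$. Then
$\prod g_j^{-1}\le{\rm e}^{\pi J}=z^{-2n}$, so Lemma 2 applies. The $g_j$
increase. Since $J\ge c$,
\begin{equation}\label{eq:g}
1-g_j\ge\frac c{j^2},\qquad\sum_{j\le n}\frac{g_j}j\le\log T+C,\qquad
\sum_j\frac{g_j(1-g_j)}j\le C .
\end{equation}
We factor the determinants by eliminating vertices one at a time, much as
rows are eliminated for the CUE in \cite{bhny}.

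(i) {\em Elimination.} Let $V_j=\sigma_j\Omega_j$, where $\Omega_j$ is the
$j$th block of $\Omega$. For each sign, start with $S_n=P$ and define matrices
$S_j$ of size $jd$ by
\[
S_j=\begin{pmatrix}A&B\\ \tilde B&W\end{pmatrix},\qquad
G=\pm\sqrt{g_j}\,V_j,\qquad
S_{j-1}=A+B(1-GW)^{-1}G\tilde B ,
\]
where $W$ is $d\times d$. Each $S_j$ is a contraction. Indeed, if
$y=(1-GW)^{-1}G\tilde Bx$, then $S_j(x,y)=(S_{j-1}x,G^{-1}y)$ and
$\|G^{-1}y\|\ge\|y\|$. By Schur complements,
$\det(1\mp U\Gamma)=\det(1\mp\Gamma\sigma\Omega P)$ is the product over $j$ of
$\det(1-GW)$. We mark the sign by a subscript and the second copy by a prime. With
$\Lambda=-\tr\log(1-GW)$,
\[
X(U\Gamma)X(U'\Gamma)=\prod_j{\rm e}^{Y_j},\qquad
Y_j=2r\re(\Lambda_+-\Lambda_-+\Lambda'_+-\Lambda'_-).
\]

Let $Q_1,Q_2$ permute the first $jd$ indices. Replacing $P$ by $Q_1PQ_2$
preserves its law, leaves $Y_{j+1},\dots,Y_n$ unchanged, and replaces all four
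matrices $S_j$ by $Q_1S_jQ_2$. At step $j$ we may therefore fix the four
contractions and choose the $d$ rows and the $d$ columns of $W$ independently and
uniformly, the same for all four. Let $\E_j$ average over this choice and over
$V_j,V'_j$. We write $g=g_j$ and
\[
q=q_j=\frac1{jd}\tr S_{j,+}S_{j,-}^*,\qquad|q|\le1 .
\]

(ii) {\em The random block.} Let $h=\tr W^*W$. The squared moduli of the entries
of $S_j$ have row and column sums at most one. Hence
\begin{equation}\label{eq:h}
\E_jh\le\frac dj,\qquad\E_jh^2\le\frac dj+\frac{3d^2}{j^2},\qquad
{\rm Prob}(h>d/4)\le2^d(8/j)^{d/8}.
\end{equation}
For the second bound, separate pairs of entries according to whether they share
a row, a column, both or neither. For the third, fix the columns. At most $8d$
rows have squared norm above $1/8$ on those columns, and $h>d/4$ requires that at
least $d/8$ of them be chosen.

Let $e$ be an independent uniform unit vector in $\mathbb C^d$, included in
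$\E_j$. Put $\xi=g\|We\|^2$, $v=-\log(1-\xi)$ and $\kappa=64r^2$. We claim that,
for $d\ge16\kappa+48$,
\begin{equation}\label{eq:v}
\E_j\,v^2{\rm e}^{\kappa v}\le\frac{C_rg}{dj}+O(j^{-2}),\qquad
\E_jv\le\frac{C_rg}j+O(j^{-2}).
\end{equation}
We have $v^2{\rm e}^{\kappa v}\le\xi^2(1-\xi)^{-\kappa-2}$. If $h\le d/4$, at
least half the eigenvalues of $W^*W$ are at most $1/2$. Then $1-\xi\ge\beta/2$,
where $\beta$ is the squared projection of $e$ on a subspace of dimension
$\lceil d/2\rceil$. The beta distribution gives $\E_e\beta^{-k}\le4^k$ for
integers $k\le d/4$. Also $\E_e\xi^4\le24(gh/d)^4$. By Cauchy--Schwarz the
average of $v^2{\rm e}^{\kappa v}$ over $e$ is at most $C_rg^2h^2/d^2$. If
$h>d/4$ we use instead the bound $(1-g)^{-\kappa-2}\le Cj^{2\kappa+4}$. Now
(\ref{eq:h}) gives the first claim. The second follows from $v\le\xi+v^2/2$ and
$\E_j\xi\le g/j$.

(iii) {\em The vertex average.} Fix $W$ and put $H=gW^*W$. Under the Haar
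average over $V_j$, the $s_\lambda(GW)$ with $\ell(\lambda)\le d$ are orthogonal,
and the others vanish. Moreover
\[
\E_V|s_\lambda(GW)|^2=\frac{s_\lambda(H)}{s_\lambda(1_d)}
=\E_V\prod_k\Delta_k(V^*HV)^{\lambda_k-\lambda_{k+1}}
\le\E_V\prod_k(V^*HV)_{kk}^{\lambda_k}\le\E_e\,\xi^{|\lambda|}.
\]
Here $\Delta_k$ is the $k$th leading minor. The second equality averages the
highest weight matrix element, and the inequalities are those of Hadamard and
H\"older.

In the ring of symmetric functions with the $s_\lambda$ orthonormal, the $m$th
power sums have the moments of independent complex Gaussians of variance $m$
\cite{mac,ds}. Since $\Lambda=\sum_m\tr(GW)^m/m$, the Schur coefficients
$c_\lambda$ of $\Lambda^k$ satisfy
$\sum|c_\lambda|^2\xi^{|\lambda|}=k!\,(\sum_m\xi^m/m)^k=k!\,v^k$. The same
argument applies with the term $m=1$ omitted. Therefore
\begin{equation}\label{eq:gauss}
\E_j|\Lambda|^{2k}\le k!\,\E_jv^k,\qquad
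\E_j|\Lambda-\tr GW|^2\le\E_j(v-\xi)\le\tfrac12\E_jv^2 .
\end{equation}

The law of $(V_j,V'_j)$ is invariant under separate scalar phases. So
$\E_jY_j=0$, and $\frac12\E_jY_j^2$ is the sum of
$r^2\E_j|\Lambda_+-\Lambda_-|^2$ and its primed version. The part of
$\Lambda_+-\Lambda_-$ linear in $V_j$ is orthogonal to the rest, and has mean
square
\[
\frac gd\,\E_j\|W_++W_-\|_{\rm HS}^2\le\frac gj\,(2+2\re q).
\]
Now use ${\rm e}^Y\le1+Y+Y^2/2+|Y|^3/6+3\sum_{k\ge2}Y^{2k}/(2k)!$. By
(\ref{eq:gauss}), the mean of the last sum is at most
$C_r\max\E_jv^2{\rm e}^{\kappa v}$, the maximum being over the four blocks. For
the cubic term use $\E_j|Y|^3\le(\E_jY^2\,\E_jY^4)^{1/2}$. With (\ref{eq:v}) we
obtain
\begin{equation}\label{eq:step}
\E_j{\rm e}^{Y_j}\le1+\frac gj\Bigl[4r^2+2r^2\re(q+q')+\frac{C_r}{\sqrt d}\Bigr]+O(j^{-3/2}).
\end{equation}
The same estimates give $\E_j|{\rm e}^{Y_j}-1|=O(j^{-1/2})$.

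(iv) {\em The overlap.} The terms in $q$ and $q'$ must be removed. For $j\ge2$
we claim
\begin{equation}\label{eq:drift}
q_{j-1}-q=O(1/j),\qquad\E_jq_{j-1}-q=-\frac{q+gq^2}j+O(j^{-3/2}).
\end{equation}
The first bound holds because the step deletes $d$ rows and columns and adds a
matrix of rank at most $d$ and norm at most $2$.

For the second, replace $S_{j-1}$ by $A+BG\tilde B$. The difference has rank at
most $d$ and norm at most $6\|W\|$, as one sees by treating $\|W\|\le1/2$ and
$\|W\|>1/2$ separately. This changes the mean of $\tr S_{j-1,+}S_{j-1,-}^*$ by
$O(j^{-1/2})$. After the replacement its average over $V_j$ is
\[
\tr A_+A_-^*-\frac gd\,\tr(B_+B_-^*)\,\tr(\tilde B_+\tilde B_-^*).
\]
Let $\Theta_1$ and $\Theta_2$ be the sums of
$(S_{j,+})_{ab}\overline{(S_{j,-})_{ab}}$ over the chosen rows and over the
chosen columns. They are independent, bounded by $d$, and have mean $dq$. The
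last display equals $jdq-\Theta_1-\Theta_2-g\Theta_1\Theta_2/d$, up to
$O(|\tr W_+W_-^*|)$, which has mean $O(1/j)$. Dividing its mean by $(j-1)d$
proves (\ref{eq:drift}).

Choose a smooth function $\varphi$ with $0\le\dot\varphi\le1$, with
$\dot\varphi=0$ below $-1$ and $\dot\varphi=1$ above $0$. Then
$\phi(q)=\varphi(\log|1+q|)$ is smooth on the closed unit disc. Since
$\dot\varphi<1$ forces $\re q<0$, Eq.~(\ref{eq:drift}) gives
\[
\E_j\phi(q_{j-1})-\phi(q)=-\frac{\dot\varphi}j\re\frac{q+gq^2}{1+q}+O(j^{-3/2})
\le-\frac{\re q}j+O\Bigl(\frac{1-g}j+j^{-3/2}\Bigr).
\]
Put $\psi_j=\exp\{2r^2g_j[\phi(q_j)+\phi(q'_j)]\}$ and $\psi_0=1$. We have
$\psi_{j-1}/\psi_j=1+O(1/j)$, so its correlation with ${\rm e}^{Y_j}-1$ costs
$O(j^{-3/2})$. Combining the last display with (\ref{eq:step}) yields
\[
\E_j\bigl[{\rm e}^{Y_j}\psi_{j-1}\bigr]\le\psi_j\exp\Bigl\{
\Bigl(4r^2+\frac{C_r}{\sqrt d}\Bigr)\frac{g_j}j
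+O\Bigl(j^{-3/2}+g_j-g_{j-1}+\frac{g_j(1-g_j)}j\Bigr)\Bigr\}.
\]
This also holds for $j=1$, where all quantities are bounded. Take $d\ge C_r^2$,
apply the inequality for $j=1,\dots,n$, and use (\ref{eq:g}) and $\psi_n\le C$.
\done

\head{Large characters}
We now show that large $\rho$ carry a large weight in (\ref{eq:pos}).

\stmt{Lemma 4}{Let $r>s$, $N\ge2r$, $1\le T\le\tau N$ and $z={\rm e}^{-1/T}$.
If $\rho\in\mathcal R_s$ and $T\le|\rho|<2T$, then
$w_\rho\ge c\,T^{2r^2+r-s-s^2}$.}

{\em Proof.} Let $\rho^F$ be $\rho$ with its entries truncated to $[-s,s]$, and
let $\rho^B=\rho-\rho^F$. Both are nonincreasing, and $\chi_\rho$ occurs in
$\chi_{\rho^F}\chi_{\rho^B}$. Thus $w_\rho\ge w^Fw^B$, where $w^F$ is the
coefficient of $\chi_{\rho^F}$ in $|\det(1+zU)|^{2r}$, and $w^B$ that of
$\chi_{\rho^B}$ in $|\det(1-zU)|^{-2r}$.

Write $\dim_r\lambda=s_\lambda(1_r)$. Weyl's dimension formula gives
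$\dim_r\lambda\ge c(1+|\lambda|)^{r-s}$ when $\ell(\lambda)\le s$. Also
$\sum_\zeta(\dim_r\zeta)^2x^{|\zeta|}=(1-x)^{-r^2}$. If $\rho^B=[\lambda;\mu]$,
the Cauchy identity and (\ref{eq:koike}) give
\[
w^B=\frac{z^{|\lambda|+|\mu|}\dim_r\lambda\,\dim_r\mu}{(1-z^2)^{r^2}}
\ge c\,T^{r^2}(1+\|\rho^B\|_1)^{r-s}.
\]

Let $\delta(\cdot)$ denote $\ell^1$ distance from the constant vectors. We claim
\begin{equation}\label{eq:wF}
w^F\ge c\,T^{r^2-s^2}\bigl(1+\delta(\rho^F)\bigr)^{r-s}.
\end{equation}
Suppose $6T\le N$, and now write $\rho^F=[\lambda;\mu]$. Use
$\det(1+zU)^r=\sum z^{|\nu|}\dim_r\nu^{\rm t}\,s_\nu$, where $\nu^{\rm t}$ is the
transposed partition. Retain only $|\zeta|\le T$ in (\ref{eq:koike}), so that
the length condition holds. This gives
\[
w^F\ge z^{6T}\dim_r\lambda^{\rm t}\,\dim_r\mu^{\rm t}\sum_{|\zeta|\le T}(\dim_r\zeta^{\rm t})^2
\ge c\,T^{r^2}(1+\|\rho^F\|_1)^{r-s}.
\]

If $6T>N$, use $\det(1+zU^*)=z^N\overline{\det U}\det(1+U/z)$ and the dual
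Cauchy identity. With $\nu=\rho^F+(r,\dots,r)$,
\[
w^F=z^{rN}s_{\nu^{\rm t}}(z,\dots,z,z^{-1},\dots,z^{-1})
\ge{\rm e}^{-18r}\dim_{2r}\nu^{\rm t}.
\]
The vector $\nu^{\rm t}$ has $r-s$ entries $N$, then entries
$k_1,\dots,k_{2s}$, then $r-s$ zeros. Weyl's formula gives
\[
\dim_{2r}\nu^{\rm t}\ge cN^{(r-s)^2}\prod_b[(1+k_b)(1+N-k_b)]^{r-s}
\ge cN^{r^2-s^2}\prod_b[1+\min(k_b,N-k_b)]^{r-s}.
\]
Summing over the columns of $\nu$ shows
$\delta(\rho^F)\le\sum_b\min(k_b,N-k_b)$, so (\ref{eq:wF}) holds again.

Since $\rho$ has sum zero,
$T\le\frac12\|\rho\|_1\le\delta(\rho)\le\delta(\rho^F)+\|\rho^B\|_1$. Multiplying
the bounds on $w^F$ and $w^B$ completes the proof. \done

{\em Proof of the Proposition.} Take $r=s^2+s+R+1$. By Lemmas 2--4, the sum of
$\E|a_\rho|^2$ over $\rho\in\mathcal R_s$ with $T\le|\rho|<2T$ is
$O(T^{-2R-1})$. Sum over $T=1,2,4,\dots$ up to $\tau N$. \done

\head{Periodic orbits}
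Let $\mathcal G$ be the event that distinct cycles with at most $t_*$ bonds have
no common vertex. If it fails, the graph contains a cycle with a path attached at
both ends, having $k\le2t_*$ vertices and $k+1$ bonds in all. The expected number
of these is $O(t_*^4d^{2t_*}/N)$. So ${\rm Prob}(\mathcal G)\to1$ for every
$d\ge2$.

On $\mathcal G$ every periodic orbit of period at most $t_*$ is a repetition of
one cycle. Thus
\begin{equation}\label{eq:po}
p_t=\sum_{\gamma:\,n_\gamma|t}n_\gamma(\sqrt{m_\gamma}\,\omega_\gamma)^{t/n_\gamma},
\qquad
\tr M^t=\sum_{\gamma:\,n_\gamma|t}n_\gamma m_\gamma^{t/n_\gamma}
\qquad(t\le t_*),
\end{equation}
where the phases $\omega_\gamma$ are independent and uniform under
$\langle\cdot\rangle$.

{\em Proof of Theorem 3.} Put $\Psi=\sum_{|\rho|\le t_*}a_\rho\overline{\chi_\rho}$.
Induction on $|\rho|$ in (\ref{eq:koike}) expresses the characters occurring
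here as polynomials in $p_{\pm1},\dots,p_{\pm t_*}$. By (\ref{eq:po}), $\Psi$ has
the stated form.

A product of at most $s$ traces moves at most $s$ exponents out of
$\{0,\dots,N-1\}$. For an exponent in this set, $\rho_b$ equals the number of
exponents above $N-1$ minus the number of holes above it, so $|\rho_b|\le s$.
Hence the $\rho$ of sum zero which occur in $f$ lie in $\mathcal R_s$, and they
have $|\rho|\le s\tau N$. The characters are orthonormal for the CUE. So the
error is at most $(\sum|a_\rho|^2)^{1/2}$, summed over such $\rho$ with
$|\rho|>t_*$. Apply (\ref{eq:decay}). \done

{\em Proof of Theorem 1.} We use power series in $x,y,x',y'$ whose monomials
have equal degree $k$ in $(x,y)$ and in $(x',y')$. The norms
$\|F\|_A=\sum(1+k)^A|\text{coefficient}|$ are submultiplicative. Call a random
series {\em bounded} if $\|F\|_{R+3}=\OP(1)$. Write $\equiv$ for equality in
degrees $k\le t_*$. Put
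\[
\Phi=\sum_{\rho\in\mathcal H,\ |\rho|\le\tau N}a_\rho\,y^i(-x)^l\,y'^{\,i'}(-x')^{l'},
\qquad F=1+(y-x)(y'-x')\,\Phi .
\]
There are at most $k^2$ elements of $\mathcal H$ with $|\rho|=k$. By
(\ref{eq:decay}), with $R+5$ in place of $R$, and Cauchy--Schwarz, $\Phi$ and $F$
are bounded.

(i) {\em The low degrees.} The coefficient of $s_\lambda(U)$ in
$\det(1-xU)/\det(1-yU)$ is $s_\lambda$ evaluated at the power sums $y^m-x^m$.
It equals $(y-x)y^i(-x)^l$ for $\lambda=(i|l)$, and zero for other nonempty
$\lambda$. So (\ref{eq:koike}) and the Cauchy identity give
\begin{equation}\label{eq:ratio}
\left\langle\frac{\det(1-xU)\det(1-x'U^*)}{\det(1-yU)\det(1-y'U^*)}\right\rangle
\equiv\frac{(1-xy')(1-x'y)}{(1-xx')(1-yy')}\,F .
\end{equation}
Write $x_\gamma=x^{n_\gamma}$, and likewise for the other variables. On
$\mathcal G$, averaging each phase in (\ref{eq:po}) shows that the left side is
\begin{equation}\label{eq:euler}
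\equiv\prod_\gamma\left[1+\frac{m_\gamma(y_\gamma-x_\gamma)(y'_\gamma-x'_\gamma)}
{1-m_\gamma y_\gamma y'_\gamma}\right]
\equiv\frac{\det(1-xy'M)\det(1-x'yM)}{\det(1-xx'M)\det(1-yy'M)}\ \mathcal C ,
\end{equation}
where, as one checks factor by factor,
\[
\mathcal C=\prod_\gamma\left[1-\frac{m_\gamma^2x_\gamma x'_\gamma(y_\gamma-x_\gamma)(y'_\gamma-x'_\gamma)}
{(1-m_\gamma x_\gamma y'_\gamma)(1-m_\gamma x'_\gamma y_\gamma)}\right].
\]
Consequently, on $\mathcal G$,
\begin{equation}\label{eq:F}
F\equiv F^{\rm po}:=\frac{Z(xy')Z(x'y)}{Z(xx')Z(yy')}\ \mathcal C .
\end{equation}

(ii) {\em The classical factors.} The expected number of cycles with $k$ bonds
is at most $d^k/k$. Along a cycle, $m_\gamma$ is a product of independent
variables of density $(d-1)(1-m)^{d-2}$ and second moment $2/d(d+1)$. We bound
$1-m_\gamma$ below using one of these factors. For $d\ge A+2$ this gives
\begin{equation}\label{eq:cyc}
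\E\sum_\gamma\frac{n_\gamma^Am_\gamma^2}{(1-m_\gamma)^A}
\le C\sum_kk^A\Bigl(\frac2{d+1}\Bigr)^k<\infty .
\end{equation}
For $A$ large in terms of $R$, each factor of $\mathcal C$ differs from $1$ in
norm by at most a constant times the corresponding summand. So $\mathcal C$ is
bounded. At $y=y'=0$ it becomes
$\mathcal C_0=\prod_\gamma[1-m_\gamma^2(xx')^{2n_\gamma}]$, and $1/\mathcal C_0$
is bounded for the same reason.

For $Z(z)=\sum Z_kz^k$ we estimate the coefficients in mean square, as in
\cite{bcg}. Write $M=P\tilde M$, where $\tilde M_{ab}=|\sigma_{ab}|^2$. Then
$(-1)^kZ_k$ is the trace of $M$ on the $k$th exterior power of the vectors with
sum zero. This space is irreducible under permutations. Schur orthogonality and
Maclaurin's inequality give
\begin{equation}\label{eq:Zk}
\E_P|Z_k|^2=\binom{N-1}k^{-1}e_k(\varsigma_1^2,\dots,\varsigma_{N-1}^2)
\le\left(\frac{\|\tilde M\|_{\rm HS}^2-1}{N-1}\right)^k\le\Bigl(\frac34\Bigr)^k .
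\end{equation}
Here the $\varsigma_b$ are the singular values of $\tilde M$ on vectors with sum
zero, and $e_k$ is the elementary symmetric function. The last inequality holds
with probability tending to one, since $\|\tilde M\|_{\rm HS}^2/N\to2/(d+1)$ by
the law of large numbers. Thus $Z$ is bounded.

To invert $Z$, let $F_0$ be $F$ at $y=y'=0$. The series $F_0/\mathcal C_0$ is
bounded, and (\ref{eq:F}) gives $Z(xx')F_0/\mathcal C_0\equiv1$. Hence
$\|1-ZF_0/\mathcal C_0\|_{R+2}=\OP(1/t_*)$. A Neumann series gives
$\|1/Z\|_{R+2}=\OP(1)$. This proves the assertion about $Z$ in the theorem, and
shows that
\begin{equation}\label{eq:close}
\|F^{\rm po}\|_{R+2}=\OP(1),\qquad\|F-F^{\rm po}\|_2=\OP(t_*^{-R}).
\end{equation}

(iii) {\em The oscillatory contribution.} Substitute
$(x,y,x',y')=(z,1,1,1/z)$ with $|z|=1$. A monomial of degree $k$ becomes $z^u$
with $|u|\le k$. We find
\[
\frac{F-1}{|1-z|^2}=-\Phi=-\sum_\rho(-1)^{l+l'}a_\rho\,z^{\,l-i'},\qquad
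F^{\rm po}=\frac{Z(1)^2}{|Z(z)|^2}\,\mathcal E(z).
\]
For $t\le\tau N$, the coefficient of $z^{N-t}$ in $-\Phi$ is exactly the
contribution of the second delta in (\ref{eq:twice}).

Both $F-1$ and $F^{\rm po}-1$ vanish to second order at $z=1$. For such Fourier
series, division by $|1-z|^2$ costs two powers of the weight. This is because
$[z^u-1-u(z-1)]/(1-z)^2$ is a Laurent polynomial of degree at most $|u|$, whose
coefficients have absolute sum $|u(u-1)|/2$. By (\ref{eq:close}), the
contribution of the second delta therefore differs from $K^{\rm osc}(N-t)$ by
$\OP(t_*^{-R})$ in $\ell^1$. The same argument gives
$\sum(1+|u|)^R|K^{\rm osc}(u)|=\OP(1)$.

(iv) {\em The smooth contribution.} Let $\tilde K(t)$ be the contribution of the
first delta in (\ref{eq:twice}). For $t\le t_*$ the second delta is absent, so
(\ref{eq:po}) gives $\tilde K(t)=K(t)-t=K^{\rm av}(t)$ on $\mathcal G$. Since
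$\Phi$ is bounded, $\sum_{t\le\tau N}t^R|\tilde K(t)|=\OP(1)$. Also
$\sum t^R|K^{\rm av}(t)|=\OP(1)$. For the first term of (\ref{eq:av}) this
follows from $\sum_t(\tr M^t-1)z^t=-z\,\partial_zZ/Z$, and for the second from
(\ref{eq:cyc}). Both tails beyond $t_*$ are thus $\OP(t_*^{-R})$, which proves
(\ref{eq:main}). \done

\head{The delta function at the Heisenberg time}
We now prove Theorem 2, for any $d\ge2$. Poisson summation in each eigenphase of
$U$ gives the trace formula \cite{ks}: the density of states is
$(2\pi)^{-1}\sum_{t\in\mathbb Z}\tr(LU^t)$. For $t\ge1$ write
$p_t=\sum_\ell c_\ell\,{\rm e}^{{\rm i}E\ell}$, where $\ell$ runs over sums of
$t$ bond lengths. Then $\tr(LU^t)=\sum_\ell(\ell/t)c_\ell\,{\rm e}^{{\rm i}E\ell}$.

Each $\ell$ determines how often every bond is used, and the set of all $\ell$
is discrete. The number of levels in a unit interval is bounded. We may
therefore take the mean value of the trace formula against
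${\rm e}^{-{\rm i}E\ell}$, obtaining
\[
\lim_{m\to\infty}\frac1m\sum_{j\le m}{\rm e}^{-{\rm i}E_j\ell}
=\frac{\ell\,c_\ell}{t\,\mathcal L}.
\]
In particular $K(t)=\sum_\ell|c_\ell|^2$ can be read from the one spectrum.

Taking $\ell=\mathcal L$ gives
$N\mathcal B=\det S\,\langle p_N\overline{\det U}\rangle$. Put
$b_k=a_{[(k);(1^k)]}$ for $0\le k<N$, and $b_{-1}=b_N=0$. The expansion
$p_N=\sum_l(-1)^ls_{(N-l,1^l)}$ yields
\begin{equation}\label{eq:hook}
N\mathcal B=(-1)^{N-1}\det S\sum_k(-1)^kb_k .
\end{equation}
By Pieri's rule, ${\rm Sym}^k\otimes\overline{\Lambda^k}$ is the sum of the two
representations defining $b_k$ and $b_{k-1}$. Its zero weight space has an
orthonormal basis labelled by $k$-element sets $I$. In this basis the compression
of $S$ has entries $\per S_{II'}\,\overline{\det S_{II'}}$. Hence
\begin{equation}\label{eq:per}
b_k+b_{k-1}=\sum_{|I|=k}\per S_{II}\,\overline{\det S_{II}} .
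\end{equation}

Suppose $d=2$. Every square submatrix $A$ of a $2\times2$ unitary satisfies
$\per A\,\overline{\det A}=\det(|A_{ab}|^2)$. For the full matrix this holds
because $A_{11}A_{22}\overline{A_{12}A_{21}}$ is real. Factoring over vertices
turns each summand of (\ref{eq:per}) into $\det M_{II}$. So $(-1)^kb_k=Z_k$ for
all $k$, and (\ref{eq:bragg}) holds without error. This identity is a relative
of the BEST theorem on Eulerian tours. Hook characters give a similar formula
for the interchange process \cite{ak}.

For general $d$, set $x=y'=0$ in (\ref{eq:ratio}) and (\ref{eq:euler}), which did
not require large $d$. This gives $(-1)^kb_k=Z_k$ for $k\le t_*$ on $\mathcal G$.
It remains to bound $b_k$ for larger $k$.

By Schur--Weyl duality, the zero weight space of $[(k);(1^k)]$ is irreducible
under permutations and has dimension $\binom{N-1}k$. Schur orthogonality for $P$
therefore gives
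\[
\binom{N-1}k\E|b_k|^2+\binom{N-1}{k-1}\E|b_{k-1}|^2
=\E\sum_{|I|=|I'|=k}|\per\sigma_{II'}|^2\,|\det\sigma_{II'}|^2 .
\]
For fixed $I'$ the sum over $I$ factors over the vertices which meet $I'$, and
there are at least $k/d$ of these. A vertex containing one element contributes
$2/(d+1)$. A vertex containing $j\ge2$ elements contributes at most
$\binom dj/\binom{d+j-1}j$. Indeed the determinant has modulus at most one, and
the permanent is a matrix element of ${\rm Sym}^j\mathbb C^d$ between unit
vectors. Each factor is thus at most $\theta=d/(d+1)$, and
\[
\Bigl(1-\frac kN\Bigr)\E|b_k|^2+\frac kN\,\E|b_{k-1}|^2\le\theta^{k/d}.
\]
Using this at $k$ if $k\le N/2$, and at $k+1$ otherwise, gives
$\E|b_k|^2\le2\theta^{k/d}$. With (\ref{eq:Zk}) we obtain
$\sum_{k>t_*}(|b_k|+|Z_k|)=\OP(N^{-c})$. Equation (\ref{eq:bragg}) now follows
from (\ref{eq:hook}). \done

\head{Conclusions}
For a typical directed graph of large fixed degree, the form factor up to any
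fixed multiple of $t_{\rm H}$ departs from the CUE only near $t=0$ and near
$t=t_{\rm H}$. Both departures are given by classical data. Their pairing is a
consequence of unitarity alone, through (\ref{eq:twice}), and the dynamical input
is the decay (\ref{eq:decay}). This supports the view taken in \cite{mw}. The
delta function predicted there is present, and the correction to the AA relation
anticipated there is the product $\mathcal E$.

We have not optimised $d_0$. The positivity in Lemma 2 uses the random choice of
the connections and of the vertex matrices. Apart from the exact result for
$d=2$, our theorems therefore do not cover a prescribed sequence of graphs. Nor
do they cover systems with time reversal symmetry or smooth Hamiltonians.

\end{document}
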